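# Generalized Critical Values of Complex Polynomial Mappings: Exact Criteria, Sharp Bounds and Computation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $F$ be a dominant polynomial mapping from a smooth irreducible affine variety $X\subset\mathbb C^n$ to $\mathbb C^p$. Its generalized critical values are defined by a metric condition at infinity. We give exact algebraic descriptions of them, with no assumption on the singularities of $F$. They are the points $c$ which, for a generic quadratic mapping $G$, are limits of ordinary critical values of $F+\varepsilon G$. They are also the points at which the generic Euclidean distance degree of the regular part of the fibre drops. When $X=\mathbb C^n$, they are the points at which the multiplicity of the classical discriminant at $F-c$ jumps.

Optimal bounds follow. In particular, a non-constant polynomial of degree at most $D\ge2$ in $n\ge2$ variables has at most $(D-1)^n$ generalized critical values and at most $(D-1)^{n-1}$ asymptotic ones, and both bounds are attained. For $D\ge3$ and a polynomial over $\mathbb Q$ given by a straight-line program of length $L$, a probabilistic algorithm computes the exact set of complex generalized critical values in $\widetilde{\mathcal O}(L(D-1)^{2n})$ arithmetic operations.

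**Keywords.** Generalized critical values, Malgrange condition, discriminant, global optimization, complexity

## 1. INTRODUCTION

Let $f\in\mathbb C[X_1,\dots,X_n]$ have degree at most $D$. A number $c$ is a *generalized critical value* of $f$ if some sequence of points satisfies $f(x_\ell)\to c$ and $(1+\|x_\ell\|)\|\nabla f(x_\ell)\|\to0$. These values form a finite set $K(f)$. It is the union of the set $K_0(f)$ of critical values and the set $K_\infty(f)$ of *asymptotic* critical values, for which $\|x_\ell\|\to\infty$. The notion extends to polynomial mappings $F:X\to\mathbb C^p$ on smooth affine varieties (Definition 1).

**Motivation and description of the problem.** A polynomial mapping is a locally trivial fibration over the complement of its generalized critical values [22, 16]. Safey El Din [25] deduced that a finite supremum of a real polynomial $f$ belongs to $K(f)$, and obtained a global optimization algorithm which avoids quantifier elimination. Methods of this kind replace the critical values of a proper mapping by the generalized critical values of an arbitrary one. It is therefore important to know what the replacement costs.

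The known general estimates suggest that it is expensive. A generic polynomial has $(D-1)^n$ critical values, whereas the bound used in [25] for $K(f)$ is about $D^n$. For mappings $\mathbb C^n\to\mathbb C^p$, the degree bound of [13] is $(p(D-1)+1)^n$. The cost given in [25] for computing a finite set containing $K(f)$ is $\mathcal O(n^7D^{4n})$. We show that generalized critical values are governed by the same discriminant as ordinary ones, so that the generic case is the worst case.

**Main results.** Throughout, $X\subset\mathbb C^n$ is a smooth irreducible closed algebraic set and $F:X\to\mathbb C^p$ is a dominant polynomial mapping. Theorems 1, 2 and 3 state that *the following are equivalent for $c\in\mathbb C^p$:*

- *$c$ is a generalized critical value of $F$;*
- *for a generic quadratic mapping $G$, the point $c$ is a limit of critical values of $F+\varepsilon G$ as $\varepsilon\to0$;*
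- *(when $X=\mathbb C^n$) the discriminant has a larger multiplicity at $F-c$ than at $F-t$ for generic $t$;*
- *a generic quadratic polynomial has fewer critical points on the regular part of the fibre over $c$ than on a generic fibre.*

The critical locus and the singularities at infinity may have any dimension. Linear perturbations would not suffice (Section 6).

Theorem 4 is the resulting extremal principle. *Let $\mathcal F$ be a finite-dimensional vector space of polynomial mappings containing those of degree at most 2. If the critical values of a generic element of $\mathcal F$ satisfy a non-zero equation of degree at most $\delta$, then so do the generalized critical values of every dominant element of $\mathcal F$.* Since $K_0\subset K$, this cannot be improved. For mappings $\mathbb C^n\to\mathbb C^p$ of degree at most $D\ge2$, it gives the bound
$$\binom n{p-1}D^{p-1}(D-1)^{n-p+1}.$$
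For functions whose allowed support contains the monomials of degree at most 2, it gives a sharp Newton polytope bound with no non-degeneracy assumption.

Theorem 5 is more precise for functions. *If $f$ is non-constant of degree at most $D\ge2$, then*
$$\sharp(K_0\setminus K_\infty)+(D-1)\,\sharp(K_0\cap K_\infty)+(D+1)\,\sharp(K_\infty\setminus K_0)\le(D-1)^n.$$
Finally, for $D\ge3$ and rational coefficients, Theorem 6 gives a probabilistic algorithm computing $K(f)$ exactly. Its cost is linear in the evaluation length of $f$ and essentially quadratic in $(D-1)^n$.

**Related works.** The generalized Sard theorem is due to Kurdyka, Orro and Simon [16]. The bounds quoted above, and exact elimination algorithms, are due to Jelonek and Kurdyka [12, 13]. Further bounds and algorithms are given in [1], and Newton polytope methods under genericity assumptions in [6]. Jelonek [11] obtained the bounds $(D-1)^n$ and $(D-1)^{n-1}$ under the assumption that $f$ has only finitely many limit values along sequences with $\nabla f\to0$. Theorem 5 needs no such assumption.

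Jelonek and Tibăr [14] detect $K_\infty\setminus K_0$ with a sequence of polar curves, and bound its cardinality by $((D-1)^n-1)/(D-2)$ for $D\ge3$. Our bound is $(D-1)^n/(D+1)$. For $n=2$ and $D\ge3$, its integer part is the bound $\max(1,D-3)$ of Gwoździewicz and Płoski [10].

The closest predecessor of Theorem 3 is Tibăr's criterion by polar intersection numbers for one-parameter families of smooth hypersurfaces [27]. Before it, Parusiński [20] gave a criterion by Euler characteristics for isolated singularities at infinity. He also gave a topological formula for the multiplicity of a discriminant [19], which is closely related to Theorem 2 for $p=1$. Deformations of polynomials with isolated singularities at infinity are studied in [26], and linear perturbations in [18].

Several of our tools are classical. Expressing the condition at infinity by limits of conormal directions follows [20, 27, 4]. Our existence argument is a positivity argument in the manner of [7, Chapter 12]. Taking the lowest term of a perturbed resultant is Canny's idea [3], and comparing two perturbations appears in the work of Rojas [23].

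**Conclusions and perspectives.** The criteria concern complex sequences. The bounds also hold for the real generalized critical values of a real polynomial, since these belong to $K(f)$, but we do not decide which elements of $K(f)$ are reached by real sequences. The complexity analysis is limited to $X=\mathbb C^n$ and $p=1$, and the algorithm has not been implemented.

**Plan of the paper.** Section 2 attaches a projective variety to each generalized critical value and produces arcs of critical points from it. Section 3 proves the three criteria and Section 4 the bounds. Section 5 gives the algorithm and its complexity. Section 6 contains examples.

## 2. PROPERTIES OF GENERALIZED CRITICAL VALUES

We write $a\cdot b=\sum a_ib_i$, and $\|\cdot\|$ is the Hermitian norm. *Generic* means outside a proper algebraic subset, which may depend on the data already fixed. For $x\in X$, let $N_x=\{\xi\in\mathbb C^n\mid \xi\cdot T_xX=0\}$.

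Polynomial mappings are always restricted to $X$. Thus $x\in X$ is a critical point of $F$ if $\nabla(\lambda\cdot F)(x)\in N_x$ for some $\lambda\in\mathbb C^p\setminus\{0\}$. The other points form a dense open subset $X^\circ$ of $X$.

**DEFINITION 1.** [22, 16, 13] *For $x\in X$, put*
$$\nu(x)=\min\{\|\xi\|\;\mid\;\xi\in\nabla(\lambda\cdot F)(x)+N_x,\ \|\lambda\|=1\}.$$
*A point $c\in\mathbb C^p$ is a generalized critical value of $F$ if there are $x_\ell\in X$ with $F(x_\ell)\to c$ and $(1+\|x_\ell\|)\nu(x_\ell)\to0$. It is an asymptotic critical value if one can also require $\|x_\ell\|\to\infty$.*

The function $\nu$ is the smallest singular value of $dF$ on $T_xX$. It is continuous and vanishes exactly at the critical points. With the notation of the introduction, $K(F)=K_0(F)\cup K_\infty(F)$.

**Notation 1.** Consider tuples $(z,\eta,\lambda,u,t)$, where $z=(z_0,z')\in\mathbb C^{n+1}$, $\eta\in\mathbb C^n$ and $\lambda\in\mathbb C^p$ are non-zero, $u\in\mathbb C$ and $t\in\mathbb C^p$. Identify such a tuple with
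$$(\alpha z,\ \beta\eta,\ \rho\lambda,\ \rho\alpha^{-1}\beta^{-1}u,\ t)\qquad(\alpha,\beta,\rho\in\mathbb C^*).$$
The quotient is a line bundle over $\mathbb P^n\times\mathbb P^{n-1}\times\mathbb P^{p-1}\times\mathbb C^p$, with zero section $u=0$. A *chart* is obtained by setting one coordinate of each of $z,\eta,\lambda$ equal to 1. When $z_0\neq0$, put
$$x=z'/z_0,\qquad \xi=uz_0\eta .$$
Let $W^\circ$ be the set defined by
$$uz_0\ne0,\qquad x\in X^\circ,\qquad \xi\in\nabla(\lambda\cdot F)(x)+N_x,\qquad t=F(x).$$
Let $W$ be its closure, and let $E=W\cap\{u=0\}$. We regard $E$ as a closed subset of $\mathbb P^n\times\mathbb P^{n-1}\times\mathbb P^{p-1}\times\mathbb C^p$.

**LEMMA 1.**

*a) $W$ is irreducible of dimension $n+p-1$, and $W\setminus W^\circ$ has smaller dimension. The set $E$ is empty or has pure dimension $n+p-2$.*

*b) $t(E)=K(F)$, $\ t(E\cap\{z_0=0\})=K_\infty(F)$, and $t(E\cap\{z_0\ne0\})\subset K_0(F)$.*

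*c) The image of $E$ in $\mathbb P^{p-1}\times\mathbb C^p$ has dimension at most $p-1$. Hence each component of a non-empty fibre of this projection is a closed subvariety of $\mathbb P^n\times\mathbb P^{n-1}$ of dimension at least $n-1$.*

**PROOF.** a) For $x\in X^\circ$ and $\lambda\ne0$, every $\xi\in\nabla(\lambda\cdot F)(x)+N_x$ is non-zero, so it determines $(\eta,u)$ up to the identification. Hence $W^\circ$ is an affine bundle of rank $n-\dim X$ over $X^\circ\times\mathbb P^{p-1}$. It is locally closed, and $E$ is locally cut out in $W$ by one non-zero function.

b) Choose representatives with $\|z\|=\|\eta\|=\|\lambda\|=1$. On $W^\circ$ we then have
$$|z_0|=(1+\|x\|^2)^{-1/2},\qquad |u|=(1+\|x\|^2)^{1/2}\,\|\xi\| .$$
A sequence of $W^\circ$ converging to a point of $E$ therefore gives a sequence as in Definition 1. This sequence tends to infinity if $z_0=0$ at the limit, and to a critical point otherwise.

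Conversely, a sequence as in Definition 1 can be moved into $X^\circ$, by continuity of $\nu$. Choose $\lambda$ and $\xi$ realizing the minimum. We obtain points of $W^\circ$ with $u\to0$ and $t\to c$, and a subsequence converges to a point of $E$. This point has $z_0=0$ if $\|x_\ell\|\to\infty$.

c) Work in a chart. Since $N_x$ annihilates $T_xX$, we have on $W^\circ$
$$\lambda\cdot dt=\xi\cdot dx=u\,\eta\cdot dz'-(\eta\cdot z')\,u\,\frac{dz_0}{z_0}.$$
Let $Z$ be a component of $E$, and let $\widetilde Z$ be a prime divisor above it on the normalization of $W$. Near a generic point of $\widetilde Z$, the normalization is smooth and $\widetilde Z$ is the zero set of a local coordinate $y$. Up to units, $u=y^a$ and $z_0=y^b$ with $a\ge1$ and $b\ge0$.

The right-hand side above therefore has the form $y\,\omega+\phi\,dy$, with $\omega$ and $\phi$ holomorphic. Its restriction to $\widetilde Z$ is zero. By generic smoothness, the contact form $\lambda\cdot dt$ vanishes on a dense open subset of the image of $Z$ in $\mathbb P^{p-1}\times\mathbb C^p$. An integral submanifold of a contact structure in dimension $2p-1$ has dimension at most $p-1$. The last assertion follows from a) and the theorem on the dimension of fibres. $\square$

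In particular, we recover the known fact that $K(F)$ is a proper algebraic subset of $\mathbb C^p$.

**DEFINITION 2.** *Let $D\ge2$. A vector space $\mathcal G$ of polynomials of degree at most $D$ is $D$-admissible if it contains the monomials $X_j$ and $X_i^{D-1}X_j$ for $1\le i,j\le n$.*

Unless we say so, $D$ is unrelated to the degree of $F$. For $g\in\mathcal G$, put
$$\gamma_g(z)=z_0^{D-1}\,\nabla g(z'/z_0).$$
This is a vector of $n$ forms of degree $D-1$ in $z$.

We use Bertini's theorem in the following form [5, Chapter 5]. Suppose that a bundle of rank $k$ on a reduced equidimensional complex variety is generated by a finite-dimensional space of sections. Then the zero set of a generic section is empty or has pure codimension $k$. If the variety is projective of dimension $k$, the number of zeros is the degree of the top Chern class.

**LEMMA 2.** *Let $\mathcal G$ be $D$-admissible.*

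*a) For each $z\ne0$, the linear map $g\mapsto\gamma_g(z)$ from $\mathcal G$ to $\mathbb C^n$ is onto.*

*b) Let $Y\subset\mathbb P^n\times\mathbb P^{n-1}$ be closed and irreducible of dimension $n-1$, and let $r$ be the dimension of its projection to $\mathbb P^n$. For generic $g\in\mathcal G$, the condition $\gamma_g(z)\in\mathbb C\eta$ defines a finite subset of $Y$ with at least $(D-1)^r$ points, and $\gamma_g$ does not vanish on $Y$.*

**PROOF.** a) If $z_0\ne0$, use linear forms. If $z_i\neq0$ for some $i\ge1$, take $g=X_i^{D-1}\sum_j a_jX_j$. Then
$$\gamma_g(z)=z_i^{D-1}\Big(a+(D-1)\frac{a\cdot z'}{z_i}\,e_i\Big).$$
The expression in parentheses is a linear function of $a$ with determinant $D\neq0$.

b) By a), the sections $\gamma_g$ generate $\mathcal O(D-1,0)^n$. This bundle has rank $n>\dim Y$, so a generic one has no zero on $Y$.

They also generate the quotient $\mathcal O(D-1,0)\otimes(\mathcal O^n/\mathcal O(0,-1))$, in which $\gamma_g$ vanishes exactly when $\gamma_g(z)\in\mathbb C\eta$. If $h_1,h_2$ are the two hyperplane classes, the top Chern class of this quotient is
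$$\sum_{i=0}^{n-1}(D-1)^i\,h_1^i\,h_2^{\,n-1-i}.$$
Each monomial has non-negative degree on $Y$. Moreover $h_1^rh_2^{n-1-r}$ has positive degree. Indeed, $r$ generic hyperplanes of $\mathbb P^n$ cut $Y$ in a non-empty finite union of fibres, and these are subvarieties of $\mathbb P^{n-1}$ of dimension $n-1-r$. $\square$

The next result turns the arbitrary sequences of Definition 1 into arcs of exact critical points.

**PROPOSITION 1.** *Let $\mathcal G$ be $D$-admissible. Let $Y$ be a closed irreducible subvariety of dimension $n-1$ of the fibre of $E$ over $(\lambda_0,c)$, and let $r$ be as in Lemma 2. Put either $g_\lambda=\lambda\cdot G$ with $G$ generic in $\mathcal G^p$, or $g_\lambda=q$ with $q$ generic in $\mathcal G$.*

*Then at least $(D-1)^r$ points of $Y$ are origins $w(0)$ of injective holomorphic arcs with $w(s)\in W^\circ$ for $s\ne0$, along which, in a chart,*
$$\xi+\varepsilon\,\nabla g_\lambda(x)=0,\qquad F(x)\to c,\qquad \varepsilon\,(1+\|x\|)^D\to0\qquad(s\to0).\tag{1}$$
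*Here $\varepsilon(s)$ is holomorphic and vanishes exactly at $s=0$. Its order is at least $D+1$ if $z_0=0$ at $w(0)$.*

**PROOF.** Let $\Sigma\subset W$ be defined by $\gamma_{g_\lambda}(z)\in\mathbb C\eta$. For every $\lambda\ne0$, the map $G\mapsto\lambda\cdot G$ is onto $\mathcal G$. In both cases, therefore, $\Sigma$ is the zero set of a generic member of a generating space of sections of a bundle of rank $n-1$.

Every component of $\Sigma$ has dimension at least $p$. Bertini's theorem, applied to the components of $W\setminus W^\circ$, gives $\dim(\Sigma\setminus W^\circ)\le p-1$. Hence $\Sigma\cap W^\circ$ is dense in $\Sigma$.

By Lemma 2, $\Sigma\cap Y$ has at least $(D-1)^r$ points, and $\gamma_{g_\lambda}\neq0$ at each of them. Through such a point, choose a branch of an algebraic curve of $\Sigma$ which otherwise lies in $W^\circ$, and parametrize it injectively. Along it, $\gamma_{g_\lambda}(z)=\kappa\eta$ with $\kappa$ holomorphic and $\kappa(0)\ne0$. Put
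$$\varepsilon=-u\,z_0^D/\kappa .$$
Since $\nabla g_\lambda(x)=z_0^{1-D}\kappa\eta$, we get $\varepsilon\nabla g_\lambda(x)=-\xi$. The function $|z_0|(1+\|x\|)$ is bounded, $u(0)=0$, $t(0)=c$, and $uz_0\ne0$ for $s\ne0$. The remaining assertions follow. $\square$

By Lemma 1, such a variety $Y$ exists for every $c\in K(F)$.

For the converse implications, we use semi-algebraic choice and the theorem of Puiseux with parameters.

**LEMMA 3.** [21] *Let $U\subset\mathbb R^m$ be open and non-empty. Let $\varphi(s,a)$ be a semi-algebraic mapping, defined for each $a\in U$ and all sufficiently small $s>0$. Then there are a ball $U'\subset U$, a number $\sigma>0$ and integers $k\geq0$, $r\ge1$ such that $s^k\varphi(s^r,a)$ extends to a real analytic mapping on $(-\sigma,\sigma)\times U'$.*

If a component of $\varphi$ has a finite limit for every $a$, its coefficients of negative order vanish, so it is itself analytic at $s=0$ after the substitution. If this limit does not depend on $a$, its derivatives with respect to $a$ tend to $0$.

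## 3. DECIDING WHETHER A VALUE IS A GENERALIZED CRITICAL VALUE

We say that $c$ is a *limit value in the direction $G$* if
$$\operatorname{dist}\big(c,K_0(F+\varepsilon G)\big)\to0\qquad(\varepsilon\to0,\ \varepsilon\ne0).$$

**THEOREM 1.** *Let $F:X\to\mathbb C^p$ be dominant and let $\mathcal G$ be $D$-admissible, for instance the space of polynomials of degree at most 2. The following are equivalent for $c\in\mathbb C^p$:*

*(i) $c\in K(F)$;*

*(ii) $c$ is a limit value in a generic direction $G\in\mathcal G^p$;*

*(iii) $c$ is a limit value in all directions of some non-empty Euclidean open subset of $\mathcal G^p$.*

**PROOF.** Assume (i), and apply Proposition 1 with $g_\lambda=\lambda\cdot G$. The first relation in (1) says that $x(s)$ is a critical point of $F+\varepsilon(s)G$. The other two show that the corresponding critical value tends to $c$. Since $\varepsilon(s)$ is an open mapping vanishing at $0$, we get (ii). Clearly (ii) implies (iii).

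Assume (iii). For $G$ in the open set and small real $\varepsilon>0$, choose semi-algebraically $x\in X$ and a unit vector $\lambda$ such that
$$\nabla\big(\lambda\cdot(F+\varepsilon G)\big)(x)\in N_x,$$
and such that $v=F(x)+\varepsilon G(x)$ satisfies $\|v-c\|\le\operatorname{dist}(c,K_0(F+\varepsilon G))+\varepsilon$. Apply Lemma 3, with $\varepsilon=s^r$.

For $H\in\mathcal G^p$, let $\partial_H$ denote the real derivative with respect to $G$ in the direction $H$. As $v\to c$ for every $G$ in a ball, $\partial_Hv\to0$. As $\partial_Hx$ is tangent to $X$, the critical point equation gives
$$\lambda\cdot\partial_Hv=\varepsilon\,\lambda\cdot H(x).$$
Taking $H=X_i^De_j$, we find $\varepsilon\lambda_jx_i^D\to0$ for all $i,j$. Since $\|\lambda\|=1$, it follows that $\varepsilon(1+\|x\|)^D\to0$. Hence $F(x)=v-\varepsilon G(x)\to c$, and
$$(1+\|x\|)\,\nu(x)\le(1+\|x\|)\,\varepsilon\,\|\nabla(\lambda\cdot G)(x)\|\to0 .$$
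This is (i). $\square$

Now let $X=\mathbb C^n$, $p\le n$ and $D\ge2$. Consider the $p$-tuples of forms of degree $D$ in $n+1$ variables which have a common zero in $\mathbb P^n$ where their gradients are linearly dependent. They form an irreducible hypersurface [8]. Its reduced equation $\Delta$ is the *discriminant*. For $p=1$, it has degree $(n+1)(D-1)^n$. We apply $\Delta$ to mappings of degree at most $D$ by homogenizing them in degree $D$.

**THEOREM 2.** *Let $F:\mathbb C^n\to\mathbb C^p$ be dominant of degree at most $D$, with $D\ge2$. Let $\mu$ be the order of vanishing of $\Delta$ at $F-t$ for generic $t\in\mathbb C^p$. Then $c\in K(F)$ if and only if $\Delta$ vanishes at $F-c$ to an order greater than $\mu$.*

**PROOF.** Let $G$ range over all mappings of degree at most $D$. Taylor's formula gives
$$\Delta(F-T+\varepsilon G)=\varepsilon^\mu A(T,G)+\mathcal O(\varepsilon^{\mu+1}),\qquad A\not\equiv0.\tag{2}$$
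The order of $\Delta$ at $F-c$ exceeds $\mu$ exactly when $A(c,\cdot)$ is identically zero.

For generic $G$, the homogeneous parts of degree $D$ of its components have independent gradients at each of their common zeros in $\mathbb P^{n-1}$. This condition is Zariski-open and invariant under scaling, so $F+\varepsilon G$ satisfies it for all but finitely many $\varepsilon$. For these $\varepsilon$, no point at infinity contributes to the vanishing of $\Delta$. The zero set of the left-hand side of (2), as a polynomial in $T$, is then $K_0(F+\varepsilon G)$.

Take $G$ generic, so that also $A(\cdot,G)\not\equiv0$. Divide (2) by $\varepsilon^\mu$ and apply Hurwitz's theorem. The limit values in the direction $G$ are exactly the zeros of $A(\cdot,G)$. Theorem 1 concludes the proof. $\square$

Thus the partial derivatives of order $\mu$ of $\Delta$, evaluated at $F-T$, are explicit equations for $K(F)$.

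For $t\in\mathbb C^p$, let $e(t)$ be the number of critical points of a generic polynomial of degree 2 on the manifold $X^\circ\cap F^{-1}(t)$. This is the generic Euclidean distance degree of that manifold.

**THEOREM 3.** *Let $F:X\to\mathbb C^p$ be dominant, and let $\delta$ be the value of $e(t)$ for generic $t$. Then $e(c)\le\delta$ for every $c\in\mathbb C^p$, with equality if and only if $c\notin K(F)$.*

**PROOF.** Let $\mathcal G$ be the space of polynomials of degree at most 2, and put
$$\mathcal C=\{(x,\theta,q)\in X^\circ\times\mathbb C^p\times\mathcal G\ \mid\ \nabla q(x)\in\nabla(\theta\cdot F)(x)+N_x\}.$$
This is a vector bundle over $X^\circ$, of total dimension $p+\dim\mathcal G$. The multiplier $\theta$ is determined by $(x,q)$ and depends continuously on it.

The map $\pi(x,\theta,q)=(F(x),q)$ is a local isomorphism exactly where $x$ is a non-degenerate critical point of $q$ on its fibre. Such points exist, so $\pi$ is dominant and generically finite, and its degree is $\delta$. The part of $\mathcal C$ above a fixed $t$ is empty or smooth of dimension $\dim\mathcal G$. By generic smoothness, the $e(t)$ critical points of a generic $q$ are non-degenerate.

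Fix $c$, take $q$ generic, and put $\Gamma=\pi^{-1}(\mathbb C^p\times\{q\})$. The fibres of $\Gamma\to\mathbb C^p$ have $\delta$ points over a dense Zariski-open set $\Omega$. The set $\Gamma$ has pure dimension $p$ and meets the ramification locus of $\pi$ in a set of smaller dimension. Hence the points above $\Omega$ are dense in $\Gamma$.

The $e(c)$ points above $c$ have disjoint relatively compact neighbourhoods $V_i\subset\Gamma$, each mapped isomorphically onto the same ball around $c$. This proves $e(c)\le\delta$.

*Suppose that $c\in K(F)$.* Proposition 1 with $g_\lambda=q$ gives points of $\Gamma$ with $F(x)\to c$ and $\theta=-\lambda/\varepsilon\to\infty$. One of them lies above the ball and outside the closures of the $V_i$. After a small displacement in $\Gamma$, it also lies above $\Omega$. Hence $\delta\ge e(c)+1$.

*Suppose that $c\notin K(F)$ and $e(c)<\delta$.* There is a sequence in $\Gamma\setminus\bigcup V_i$ with $F(x_\ell)\to c$. An accumulation point of $(x_\ell)$ would belong to $X^\circ$, because $c\notin K_0(F)$. It would then give one of the $e(c)$ points above $c$, which is impossible. So $\|x_\ell\|\to\infty$.

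This holds for every generic $q$. We can therefore choose $(x,\theta,q)\in\mathcal C$, semi-algebraically in $(s,q)$, with $\|x\|\ge1/s$ and $\|F(x)-c\|\le s$. Apply Lemma 3 and shrink the ball of parameters. Then
$$x=s^{-a}y(s,q),\qquad a>0,\qquad y(0,q)\neq0,$$
where $y$ and $t=F(x)$ are analytic and $t(0,q)=c$.

Since $c\notin K(F)$, for each $q$ the product $\|x\|\nu(x)$ stays away from $0$ as $s\to0$. Moreover $\|\theta\|\nu(x)\le\|\nabla q(x)\|=\mathcal O(\|x\|)$. Hence $s^{2a}\theta$ is bounded.

Put $\psi=s^{2a}q(x)$, which is analytic at $s=0$. We use the relation $\nabla q(x)\cdot dx=\theta\cdot dt$ twice. Differentiation in $s$ gives
$$s\,\partial_s\psi-2a\psi=s^{2a}\theta\cdot s\,\partial_st\to0,$$
so $\psi(0,q)=0$ for all $q$ in the ball. Differentiation with respect to $q$ in the direction $H=X_i^2$ gives
$$\partial_H\psi=y_i^2+s^{2a}\theta\cdot\partial_Ht .$$
Both $\partial_H\psi$ and $\partial_Ht$ tend to $0$. Hence $y_i(0,q)=0$ for all $i$, a contradiction. $\square$

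**REMARK 1.** For a smooth closed affine variety $V$ of pure dimension $d$, the generic Euclidean distance degree equals $(-1)^d\chi(V\setminus Q)$, where $Q$ is a generic quadric hypersurface [17]. So a regular value $c$ is an asymptotic critical value exactly when this Euler characteristic, for the fibre over $c$, differs from its value for a generic fibre.

## 4. SHARP BOUNDS

**THEOREM 4.** *Let $\mathcal F$ be a finite-dimensional vector space of polynomial mappings $\mathbb C^n\to\mathbb C^p$ containing those of degree at most 2. Suppose that, for generic $H\in\mathcal F$, a non-zero polynomial of degree at most $\delta$ vanishes on the critical values of $H$ on $X$. Then, for every $F\in\mathcal F$ which is dominant on $X$, a non-zero polynomial of degree at most $\delta$ vanishes on $K(F)$.*

**PROOF.** Let $\mathcal Q\subset\mathcal F$ be the space of mappings of degree at most 2, and put
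$$\mathcal D=\{(H,x,[\lambda])\in\mathcal F\times X\times\mathbb P^{p-1}\ \mid\ \nabla(\lambda\cdot H)(x)\in N_x\}.$$
This is a vector bundle over $X\times\mathbb P^{p-1}$, of total dimension $\dim\mathcal F+p-1$. Its part above the affine space $F+\mathcal Q$ has dimension $\dim\mathcal Q+p-1$. So the fibre of $\mathcal D\to\mathcal F$ at a generic point of $F+\mathcal Q$ has dimension at most $p-1$.

Fix a countable dense subset of $K(F)$. By Theorem 1 and Baire's theorem, there is $G\in\mathcal Q$ with two properties:

- every point of this subset is a limit value in the direction $G$;
- for every integer $\ell\ge1$, the fibre of $\mathcal D$ at $F_\ell=F+G/\ell$ has dimension at most $p-1$.

Fix $\ell$, and choose generic elements $H_k\in\mathcal F$ tending to $F_\ell$. By Remmert's open mapping theorem, $\mathcal D\to\mathcal F$ is open near each point above $F_\ell$. Hence every critical value of $F_\ell$ is a limit of critical values of the $H_k$.

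Take polynomials of degree at most $\delta$ and of norm 1 vanishing on the sets $K_0(H_k)$. Any accumulation point $P_\ell$ of these polynomials has norm 1 and vanishes on $K_0(F_\ell)$. In the same way, any accumulation point of the $P_\ell$ has norm 1 and vanishes on the chosen dense subset, hence on $K(F)$. $\square$

**COROLLARY 1.**

*a) Let $D\ge2$. Suppose that $X$ is defined by $m\ge0$ equations of degree at most $D$ whose Jacobian matrix has rank $m$ on $X$. If $F:X\to\mathbb C^p$ is dominant of degree at most $D$, then $K(F)$ lies in a hypersurface of degree at most*
$$\binom n{m+p-1}D^{m+p-1}(D-1)^{n-m-p+1}.$$

*b) Let $\mathcal A\subset\mathbb N^n$ be finite and contain all exponents of degree at most 2, and let $P$ be its convex hull. The maximum of $\sharp K(f)$ over the non-constant polynomials on $\mathbb C^n$ with support in $\mathcal A$ is*
$$\mathcal N(P)=\sum_{I\subset\{1,\dots,n\}}(-1)^{n-|I|}\,|I|!\ \operatorname{vol}_{|I|}(P\cap\mathbb R^I),$$
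*where a point has $0$-dimensional volume 1.*

**PROOF.** a) Let $\mathcal F$ consist of all mappings of degree at most $D$. Choose affine forms $y_1,\dots,y_d$ which are local coordinates centred at a point of $X$. The mapping
$$(y_1,\dots,y_{p-1},\ y_p^2+\dots+y_d^2)$$
gives a point of $\mathcal D$ which is isolated in its fibre under $(H,x,[\lambda])\mapsto(H,H(x))$. As $\mathcal D$ is irreducible, this map is quasi-finite on a dense open subset.

So, for generic $H$, each component of the fibre of $\mathcal D$ at $H$ has dimension $p-1$ and has a dense image in a hypersurface of $\mathbb C^p$. The degree of the closure of $K_0(H)$ is at most the number of points of this fibre above a generic line, and this number is finite.

Introduce Lagrange multipliers for the equations of $X$. These points become the solutions in $\mathbb C^n\times\mathbb P^{m+p-1}$ of $m+p-1$ equations of bidegree $(D,0)$ and $n$ equations of bidegree $(D-1,1)$. The bihomogeneous Bézout number is the stated one, and Theorem 4 applies.

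b) A generic polynomial with support in $\mathcal A$ is convenient and non-degenerate with respect to $P$. By Kouchnirenko's theorem [15], it has $\mathcal N(P)$ critical points counted with multiplicity. Theorem 4 gives the upper bound.

Since the linear part is generic, these critical points are non-degenerate. Their values are distinct, because the gradient of a critical value with respect to the linear coefficients is the critical point itself. Hence the bound is attained. $\square$

**THEOREM 5.** *Let $f:\mathbb C^n\to\mathbb C$ be a non-constant polynomial of degree at most $D$, with $D\ge2$. Then*
$$\sharp(K_0\setminus K_\infty)+(D-1)\,\sharp(K_0\cap K_\infty)+(D+1)\,\sharp(K_\infty\setminus K_0)\le(D-1)^n .$$
*In particular, $\sharp K(f)\le(D-1)^n$ and $\sharp K_\infty(f)\le(D-1)^{n-1}$. For $n\ge2$, each of these two bounds is attained.*

**PROOF.** Here $W^\circ$ is identified with $X^\circ\subset\mathbb C^n$. By Lemma 1, each component of $E$ has dimension $n-1$ and lies above a single value. For each $c\in K(f)$, choose a component $Y_c$ above $c$. If $c\in K_\infty(f)$, choose one which meets $\{z_0=0\}$.

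Take $g$ generic of degree $D$, and apply Proposition 1 to all the $Y_c$. The arcs obtained have distinct origins, so we may shrink them until they are disjoint. For small $\varepsilon_0\ne0$, an arc on which $\varepsilon(s)$ has order $k$ contains $k$ distinct critical points of $f+\varepsilon_0g$. The value $c$ thus accounts for the following numbers of critical points.

- In all cases, it accounts for at least one.
- If $Y_c\subset\{z_0=0\}$, it accounts for at least $D+1$. By Lemma 1 b), this applies to every $c\notin K_0(f)$.
- If $Y_c$ meets $\{z_0=0\}$ without being contained in it, then $r\ge1$, and $c$ accounts for at least $D-1$.

For small $\varepsilon_0\neq0$, the homogeneous part of degree $D$ of $f+\varepsilon_0g$ is non-singular. This polynomial therefore has finitely many critical points, and at most $(D-1)^n$ by Bézout's theorem. The inequality follows.

For generic $a_i$, the polynomial $\sum_{i\le n}(X_i^D+a_iX_i)$ has $(D-1)^n$ distinct critical values. The same sum over $i\le n-1$, regarded as a function on $\mathbb C^n$, has $(D-1)^{n-1}$ critical values. Each is taken on a line of critical points, so it belongs to $K_\infty$. $\square$

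## 5. THE ALGORITHM AND ITS COMPLEXITY

Let $f\in\mathbb Q[X_1,\dots,X_n]$ be non-constant of degree at most $D$, with $D\ge3$, and put $N=(D-1)^n$. The notation $\widetilde{\mathcal O}$ omits factors polynomial in $\log N$. These include the powers of $n$ and of $\log D$.

Let $\mathcal G$ be the span of the monomials of Definition 2. Its elements can be evaluated in $\mathcal O(n^2+n\log D)$ operations. It contains $\sum(X_i^D+a_iX_i)$. So a generic $g\in\mathcal G$ has a non-singular leading form and $N$ non-degenerate critical points with distinct values.

Let $S$ be a new variable. These points lift to $N$ critical points of $g+Sf$ with coordinates in $\mathbb C[[S]]$, and by Bézout's theorem there are no others. Their values are the roots of a square-free monic polynomial
$$\chi_g(S,V)=\sum_{k=0}^Nc_k(S)V^k\in\mathbb Q(S)[V].$$
This polynomial divides $\Delta(g+Sf-V)$, which is non-zero. By Gauss's lemma, each $c_k$ is a quotient of polynomials of degree at most $(n+1)N$.

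> **LimitValues**
>
> **Input:** $f$, and a generic $g\in\mathcal G$ with rational coefficients.
> **Output:** a non-zero $P_g\in\mathbb Q[T]$ whose roots are the limit values of $f$ in the direction $g$.
>
> - Compute a rational parametrization of the solutions of $\nabla g=0$, $V=g$, with $V$ as separating element.
> - Lift it along the system $\nabla g+S\nabla f=0$, $V=g+Sf$, modulo $S^{2(n+1)N+1}$.
> - Recover the coefficients $c_k$ of $\chi_g$ by Padé approximation.
> - For each $c_k\neq0$, write $c_k(S)\sim a_kS^{d_k}$ as $S\to\infty$. Put $M=\max(d_k+k)$ and return $\sum_{d_k+k=M}a_kT^k$.

> **GeneralizedCriticalValues**
>
> **Input:** a non-constant $f\in\mathbb Q[X_1,\dots,X_n]$ and a bound $D\ge3$ on its degree.
> **Output:** a square-free polynomial whose set of complex roots is $K(f)$.
>
> - Choose $g,g'\in\mathcal G$ at random, with rational coefficients.
> - Return the square-free part of the gcd of LimitValues$(f,g)$ and LimitValues$(f,g')$.

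We use two results of Giusti, Lecerf and Salvy [9]. Both concern square systems with $\mathcal O(n)$ unknowns, given by a straight-line program of length $L'$.

- Suppose that $n$ polynomials of degree at most $d$ in $n$ variables form a reduced regular sequence. Then a rational parametrization of their zeros is computed probabilistically in $L'n^{\mathcal O(1)}d^{2n}$ operations, up to logarithmic factors.
- A parametrization of $N$ non-singular solutions of a system depending on $S$ is lifted from $S=0$ to precision $S^k$, with the same separating element, in $L'n^{\mathcal O(1)}Nk$ operations, up to logarithmic factors.

**THEOREM 6.** *Let $f\in\mathbb Q[X_1,\dots,X_n]$ be non-constant of degree at most $D$, with $D\ge3$, and given by a division-free straight-line program of length $L$. If its random choices avoid a proper algebraic subset,* GeneralizedCriticalValues *computes $K(f)$ in $\widetilde{\mathcal O}(L(D-1)^{2n})$ arithmetic operations in $\mathbb Q$.*

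**PROOF.** For all but finitely many $\varepsilon$, the roots of $\chi_g(1/\varepsilon,T/\varepsilon)$ are the critical values of $f+\varepsilon g$. By construction,
$$P_g(T)=\lim_{\varepsilon\to0}\varepsilon^M\chi_g(1/\varepsilon,T/\varepsilon).$$
By Hurwitz's theorem, LimitValues is correct.

Expand $\Delta(f-T+\varepsilon g)$ as in (2), now with $g$ ranging over $\mathcal G$, and let $A(T,g)$ be the first non-zero coefficient. As in the proof of Theorem 2, for generic $g$ the roots of $A(\cdot,g)$ are the limit values. They are therefore the roots of $P_g$.

Write $A=A_0(T)A_1(T,g)$, where $A_1$ has no non-constant factor in $\mathbb C[T]$. By Theorem 1, the set of roots of $A_0$ is $K(f)$. A common factor of $A_1(T,g)$ and $A_1(T,g')$ in $\mathbb C[T,g,g']$ would belong to $\mathbb C[T]$. These two polynomials are thus coprime, and for generic $(g,g')$ their specializations have no common root. This proves correctness.

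We turn to the cost. The linear coefficients of $g$ translate its partial derivatives by independent generic constants. By Sard's theorem, these derivatives form a reduced regular sequence. So $\nabla g=0$ is solved in $\widetilde{\mathcal O}(N^2)$ operations.

To make $V=g$ the separating element, it suffices to compute the traces of $g^k$ and $X_ig^k$ for $k\le N$ [24]. This takes $\mathcal O(nN)$ multiplications modulo a univariate polynomial of degree $N$, hence $\widetilde{\mathcal O}(N^2)$ operations.

The lifted system has evaluation length $\widetilde{\mathcal O}(L)$ and the precision is $\mathcal O(nN)$, so lifting costs $\widetilde{\mathcal O}(LN^2)$. Each of the $N$ Padé approximations costs $\widetilde{\mathcal O}(N)$, as do the final gcd and square-free part. $\square$

## 6. EXAMPLES

**A value coming from infinity.** Broughton's polynomial $f=X_1+X_1^2X_2$ [2] has no critical point. The sequence $(1/\ell,-\ell/2)$ shows that $0\in K_\infty(f)$.

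The critical values of $f+\varepsilon X_2^3$ are the roots of $27T^4+4\varepsilon$. All four tend to $0$, which illustrates the weight $D+1$ in Theorem 5.

A generic quadratic polynomial has 6 critical points on a fibre $f=t\ne0$. On the zero fibre, which is the union of a line and a hyperbola, it has $1+4=5$. This is the drop predicted by Theorem 3.

**Sharpness for cubics.** For $n\ge2$ and generic $a_i$, the polynomial
$$X_1+X_1^2X_2+\sum_{i=3}^n(X_i^3+a_iX_i)$$
has no critical point. Each of the $2^{n-2}$ critical values of the last sum is an asymptotic critical value of it. By Theorem 5, the largest possible cardinality of $K_\infty\setminus K_0$ for a cubic is therefore exactly $2^{n-2}$.

**Linear perturbations do not suffice.** The polynomial $f=X_1+X_1^2(X_2+X_3)$ has $0$ as an asymptotic critical value. Yet $f+\varepsilon g$ has no critical point when $g$ is a generic linear form and $\varepsilon\neq0$. So degree 2 is the least possible in Theorem 1.

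This polynomial involves all three variables and has an identically zero Hessian determinant. It shows that the vanishing of the Hessian does not force $K_\infty(f)$ to be empty, contrary to the first assertion of [25, Theorem 3]. The algorithm of Section 5 needs no such case distinction.
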